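# WHAT CORRELATIONS CAN SEE AT EVERY ARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem identifies efficient learnability from correlational queries with a fragment of first-order logic with majority. It assumes that the target has logarithmic arity, no small Fourier coefficient, and a definable set of relevant coordinates, and it is false at larger arity. We replace all three assumptions by a polynomial bound on the spectral norm, which admits every Fourier-sparse target and every decision tree of polynomial size. For such targets we give a fragment that is exactly the class learnable with polynomially many correlational queries. The leap gives way to a new invariant, the placement complexity, computed from the orbits of Fourier sets under subgroups of the symmetric group. We prove upper and lower bounds on the number of queries that are both linear in it. Our learner runs in quasipolynomial time, and in polynomial time given a graph isomorphism test. A polynomial-time learner that takes a sparse shape as input exists if and only if graph isomorphism is in BPP. At logarithmic arity we recover the earlier theorem with its other two assumptions removed.

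## 1 INTRODUCTION

Uniform threshold networks of bounded depth and polynomial size compute the queries of $\mathsf{FOM}$, first-order logic with majority (Barrington et al., 1990). Anonymous (2027) asks which of them can be learned from correlations, the information in a gradient, when the learner knows the target up to a permutation of its coordinates. The answer given there is a fragment $\mathsf{sFOM}$. It agrees with the polynomial-time learnable class $\mathsf{Learn}$ on definable queries that have arity $O(\log n)$, inverse-polynomial nonzero coefficients, and definable relevant sets. Behind the equality stands the leap of Abbe et al. (2023), which counts the new coordinates a learner must guess at once.

The same paper shows that the equality fails above logarithmic arity. Its Open Problem 1.5 asks which sparse queries of leap one are then learnable, and suggests counting the placements of the target that remain consistent with what has been found. We carry out such a count, for a class much larger than the one in that problem.

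### 1.1 OUR RESULTS

The *spectral norm* $L(g)$ is the sum of the absolute values of the Fourier coefficients of $g$. Let $\mathsf{QLearn}$ contain the queries learnable to error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ correlational queries of inverse-polynomial tolerance. Let $\mathsf{Learn}^{\mathrm{GI}}$ be $\mathsf{Learn}$ with an oracle for graph isomorphism (GI).

We define the *orbitally visible* fragment $\mathsf{oFOM}$ (Definition 5.1). Its derivations add features in layers. A layer must have few placements under the permutations that preserve the earlier layers, and correlations must distinguish the right placements from the wrong ones. The corresponding invariant is the *placement complexity* $\lambda_\varepsilon$ (Definition 4.1).

**Theorem 1.1** (restated as Theorem 6.3)**.** *For an $\mathsf{FOM}$-definable query $f$ of polynomial spectral norm,*
$$f\in\mathsf{oFOM}\iff f\in\mathsf{QLearn}\iff\lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)\iff f\in\mathsf{Learn}^{\mathrm{GI}}.$$
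*These conditions imply that $f$ is learnable in quasipolynomial time with no isomorphism oracle. On all $\mathsf{FOM}$-definable queries of logarithmic arity, $\mathsf{oFOM}=\mathsf{sFOM}=\mathsf{Learn}$.*

The targets may depend on all $n$ coordinates and may have exponentially many nonzero coefficients. The quantitative statement behind the theorem applies to every Boolean function.

**Theorem 1.2** (see Theorems 4.3 and 4.4)**.** *Let $g$ be Boolean, with $\lambda=\lambda_\varepsilon(g)>1$. Its orbit is learnable to error $\varepsilon$ with $O(\lambda L(g))$ queries of tolerance $\Omega(\lambda^{-3})$. Every learner, even a randomized one, that reaches error $\varepsilon/2$ at tolerance $\tau$ makes $\Omega(\tau^2\lambda/L(g))$ queries. The constants are absolute.*

For a function with $P$ nonzero coefficients, the query complexity at tolerance and error $1/(5P)$ is thus $\lambda_0$ up to a factor $P^{O(1)}$ (Corollary 4.5). This answers the open problem above, at every leap, as far as queries are concerned. Running time has one further source of cost.

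**Theorem 1.3** (restated as Theorem 4.7)**.** *There is a randomized learner that, given the spectrum of $g$ and a bound $K\ge\lambda_0(g)$, runs in time $\mathrm{poly}(n,P,K)$, if and only if $\mathrm{GI}\in\mathsf{BPP}$. The forward implication holds already for leap one and error $1/10$.*

Two limits should be stated. We prove $\mathsf{oFOM}=\mathsf{Learn}$ without an oracle only in the cases listed in Theorem 6.3. Also, $\mathsf{oFOM}$ requires definable features and weights but, unlike $\mathsf{sFOM}$, not a definable order of introduction. At logarithmic arity neither limit has any effect.

### 1.2 Our Techniques

The learner's uncertainty about the hidden permutation is kept in the form of a coset of a subgroup $H$. The image of an $H$-orbit of Fourier sets is then known, although the images of its members are not. Querying the whole orbit shrinks $H$. The uncertainty remains a coset because we round coefficients on a grid whose boundaries stay away from all of them.

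The search stops when no orbit is worth its size. A subgroup with no such orbit is also what an adversary needs: it answers every query from the average of the target over $H$. So one quantity governs both bounds.

On the logical side, we show that a formula for a query of polynomial spectral norm yields formulas for its large Fourier coefficients. This removes the assumption on relevant sets.

### 1.3 Other Related Work

**Leaps and Staircases.** At constant arity the governing notions are the merged staircase and the leap (Abbe et al., 2022; 2023), with matching query bounds by Joshi et al. (2024). Anonymous (2027), the closest work, reaches logarithmic arity. At unbounded arity, Abbe et al. (2021) and Ren et al. (2026) give sufficient conditions for learning.

**Statistical Queries and Symmetry.** Second-moment lower bounds go back to Blum et al. (1994). Abbe & Boix-Adserà (2022) prove them for a group orbit with an invariant baseline, through the group alignment. Our lower bound follows that scheme and extends the one of Anonymous (2027), which in effect uses a pointwise stabilizer. The new point is the converse, that subgroups account for all hardness. Simon (2007), Szörényi (2009) and Feldman (2012) characterize strong statistical-query learning of any class, by dimensions that range over arbitrary subfamilies or reference functions. We show that in our setting subgroup averages and single characters suffice, which is what makes an algorithm and a logic possible.

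**Borrowed Tools.** Isolating coefficients by linear hashing comes from Goldreich & Levin (1989) and is used by Gopalan et al. (2011). Kushilevitz & Mansour (1993) derandomize coefficient search with small-bias spaces, and we use the space of Alon et al. (1992). Towers of subgroups are classical (Furst et al., 1980). The reduction for Theorem 1.3 is modeled on the nonisomorphism protocol of Goldreich et al. (1991).

### 1.4 Open Problems

Theorem 1.3 concerns one learner for all shapes. It leaves room for an algorithm tailored to each query.

**Open Problem 1.4** (Can the oracle be removed query by query?)**.** Is every query of polynomial spectral norm in $\mathsf{oFOM}$ also in $\mathsf{Learn}$? A negative answer would show that $\mathrm{GI}\notin\mathsf P$.

## 2 Preliminaries

### 2.1 Queries, Permutations, and the Fourier Expansion

A *query* is a family $f=(f_n)$ with $f_n:\{-1,1\}^n\to\{-1,1\}$. We take $n\ge2$, since one length can always be handled separately. Inputs are uniform, logarithms are binary, and $\langle\phi,\psi\rangle=\mathbb E[\phi\psi]$, with norm $\|\cdot\|$. Put $\chi_S(x)=\prod_{i\in S}x_i$ and $\widehat\phi(S)=\langle\phi,\chi_S\rangle$. For Boolean functions,
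$$d(g,g')=\Pr[g\ne g']=\tfrac14\|g-g'\|^2.$$

The *support* of $g$ consists of the sets with nonzero coefficient, and its size is the *sparsity*. The union of these sets is the set of *relevant* coordinates, whose size is the *arity*. The *leap* is the least $\ell$ for which the support can be ordered so that each set has at most $\ell$ elements outside the earlier ones.

A permutation $\sigma\in S_n$ acts by $(\sigma\phi)(x)=\phi(x_{\sigma(1)},\dots,x_{\sigma(n)})$. This is a left action by isometries, with $\sigma\chi_S=\chi_{\sigma S}$. For a subgroup $H$, let $\Pi_H\phi=\mathbb E_{h\in H}[h\phi]$. An *orbit of $H$* means an orbit on the subsets of $[n]$.

### 2.2 The Regime

Put $L(\phi)=\sum_S|\widehat\phi(S)|$ and $L_\eta(g)=\min\{L(\phi):\|g-\phi\|\le\eta\}$.

**Definition 2.1.** A query has *polynomial spectral norm* if $L(f_n)\le\mathrm{poly}(n)$. It is *concentrated* if $L_\eta(f_n)\le\mathrm{poly}(n,1/\eta)$. It has *logarithmic arity* if, for some integer $c$, every $f_n$ has arity at most $c\log n$.

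Arity $a$ gives sparsity $P\le2^a$, and Cauchy–Schwarz gives $L(g)\le\sqrt P$. A decision tree, even one that tests parities, has spectral norm at most its number of leaves (Kushilevitz & Mansour, 1993).

### 2.3 First-Order Logic with Majority

An input is a structure on $[n]$ with order, BIT, and a unary predicate for its bits. Numbers below a fixed power of $n$ are coded by tuples. A family of sets, integers or Boolean functions indexed by such numbers is *definable* if fixed $\mathsf{FOM}$ formulas describe it at all lengths. A rational is a pair of integers.

**Lemma 2.2** (The large coefficients are definable, proved in Section B)**.** *Let $g$ be Boolean, and let $L\ge L(g)$ and $R$ be positive integers. There are a list of $\mathrm{poly}(n,L,R)$ distinct sets and a rational-valued function $u$, zero off the list, such that*
$$|u(S)-\widehat g(S)|\le1/R\qquad\text{for all }S\subseteq[n].$$
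*Both can be computed deterministically in time $\mathrm{poly}(n,L,R)$ from evaluations of $g$. If $g=f_n$ for an $\mathsf{FOM}$-definable $f$, and $L,R$ are fixed integer polynomials in $n$, then both are definable.*

## 3 The Learning Model

We use the model of Anonymous (2027). The learner knows a *shape* $g$ and faces a target $\sigma g$ with $\sigma$ unknown. A *correlational query* is a function $\psi$ with values in $[-1,1]$, together with a tolerance $\tau\in(0,1]$. Any number within $\tau$ of $\langle\psi,\sigma g\rangle$ is a *legal* answer, and the learner reads it to a precision of its choice. The learner *reaches error $\varepsilon$* if, for every $\sigma$ and all legal answers, it outputs a Boolean $\phi$ with $d(\phi,\sigma g)\le\varepsilon$. A randomized learner must do so with probability at least $2/3$.

**Definition 3.1.** A query $f$ is in $\mathsf{QLearn}$ if, for all $n$ and $\varepsilon\in(0,1)$, some deterministic learner reaches error $\varepsilon$ on the shape $f_n$ with $\mathrm{poly}(n,1/\varepsilon)$ queries of tolerance $1/\mathrm{poly}(n,1/\varepsilon)$. It is in $\mathsf{Learn}$ if one deterministic algorithm, given $n$ and $\varepsilon$, does this in time $\mathrm{poly}(n,1/\varepsilon)$. It is in $\mathsf{Learn}^{\mathrm{GI}}$ if that algorithm may also test graphs for isomorphism at unit cost.

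## 4 Placement Complexity and Correlational Learning

A learner that knows $\sigma$ up to a subgroup $H$ already knows $\sigma\Pi_Hg$. What it has yet to place is the *residual* $r_H=g-\Pi_Hg$.

**Definition 4.1** (Placement complexity)**.** The *price* of a subgroup $H\le S_n$ is
$$\operatorname{price}(H)=\min_{O\text{ an orbit of }H}\ \frac{|O|}{\sum_{S\in O}|\widehat{r_H}(S)|},$$
where a zero denominator gives $\infty$. Say that $H$ *moves $g$ by more than $\varepsilon$* if $d(g,hg)>\varepsilon$ for some $h\in H$. For $\varepsilon\ge0$, the *placement complexity* $\lambda_\varepsilon(g)$ is the largest price of such a subgroup, or $1$ if there is none.

In words, the price is the least number of placements to be tried per unit of residual correlation. Prices are at least $1$, so $\lambda_\varepsilon$ is nonincreasing in $\varepsilon$.

**Example 4.2.** The full parity has leap $n$ and $\lambda_0=1$. The witness in Theorem B.4 of Anonymous (2027) has leap one and hides a parity that takes one coordinate from each of $k$ pairs. Under the group generated by the swaps within pairs, its residual lives on four orbits of size $2^k$, each holding one support set. Hence $\lambda_0\ge2^{k-1}$.

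### 4.1 The Upper Bound: Search One Orbit at a Time

**Theorem 4.3** (proved in Section B)**.** *Let $g$ be Boolean, let $\varepsilon\ge0$, and let $K\ge\lambda_\varepsilon(g)$ be an integer. Put $\theta=2^{-16}K^{-3}$. Algorithm 1 reaches error $\varepsilon$ with at most*
$$\min\{16K\,L(g),\ 256K^2\}$$
*queries of tolerance $\theta$. Its queries are characters, and its output is a relabeling of $g$. Given a list describing a function $u$ with $\max_S|u(S)-\widehat g(S)|\le\theta$, and a GI oracle, it runs in time polynomial in $n$, $K$ and the size of the list.*

### 4.2 The Lower Bound

**Theorem 4.4** (proved in Section B)**.** *Suppose $S_n$ moves the Boolean function $g$ by more than $\varepsilon$. If a possibly randomized learner reaches error $\varepsilon/2$ with at most $t$ queries of tolerance at least $\tau$, then*
$$t\ \ge\ \frac{\tau^2\lambda_\varepsilon(g)}{48\,L_{\tau/2}(g)}\ \ge\ \frac{\tau^2\lambda_\varepsilon(g)}{48\,L(g)}.$$

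**Corollary 4.5** (proved in Section B)**.**

1. *A concentrated query is in $\mathsf{QLearn}$ if and only if $\lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$.*
2. *Let $g$ have sparsity $P$. Then $\lambda_\varepsilon(g)=\lambda_0(g)$ for $\varepsilon<1/(2P)$. The target can be recovered exactly with $16\sqrt P\lceil\lambda_0(g)\rceil$ queries of tolerance $1/(5P)$. Unless $g$ is symmetric, error $1/(5P)$ requires $\tau^2\lambda_0(g)/(48\sqrt P)$ queries of tolerance $\tau$.*

Part 1 is false without a spectral hypothesis. For even $n$, let $Q(x)=(-1)^{\binom{N(x)}2}$, where $N(x)$ counts the entries $-1$ of $x$. This is a bent function, so every coefficient of $g=x_1Q$ has magnitude $2^{-n/2}$, and $\lambda_{1/4}(g)\ge2^{n/2-1}$. Yet the orbit of $g$ consists of the $n$ orthogonal functions $x_iQ$, which $n$ queries tell apart.

At small arity, placement complexity reduces to the leap.

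**Proposition 4.6** (proved in Section B)**.** *A nonconstant Boolean $g$ of arity $a\le n/3$ and leap $\ell$ satisfies*
$$2^{-a-1}\binom{n-a}{\ell}\le\lambda_0(g)\le4^an^\ell.$$

### 4.3 The Isomorphism Test Is Necessary

A *universal learner* is a randomized algorithm that receives the $P$ nonzero coefficients of a Boolean $g$, with their sets, and an integer $K\ge\lambda_0(g)$. It must reach error $1/10$ in time $T=\mathrm{poly}(n,P,K)$, at tolerance at least $1/T$. It writes its queries and hypothesis as circuits.

**Theorem 4.7** (restatement of Theorem 1.3, proved in Section B)**.** *A universal learner exists if and only if $\mathrm{GI}\in\mathsf{BPP}$. One that works only for shapes of leap one already implies $\mathrm{GI}\in\mathsf{BPP}$.*

## 5 Orbitally Visible FOM

**Definition 5.1** (Orbital derivation and $\mathsf{oFOM}$)**.** A *dictionary* is a set of Boolean functions, called features, each with an integer weight $\omega(\psi)$. Let $\Psi_1,\dots,\Psi_D$ be disjoint subsets of it, called *layers*. We require that the weight be constant on each layer and that every feature of nonzero weight lie in a layer. Put
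$$H_i=\{h\in S_n:h\Psi_j=\Psi_j\text{ for all }j\le i\},\qquad\Omega_i=\{h\psi:h\in H_{i-1},\ \psi\in\Psi_i\}.$$
The layers form an *orbital derivation* of $g$ with cost $C\ge1$ and error $\varepsilon$ if three conditions hold.

- *Bounded placement.* $\sum_i|\Omega_i|\le C$.
- *Visibility.* $|\langle g,\psi\rangle-\langle g,\psi'\rangle|\ge1/C$ whenever $\psi\in\Psi_i$ and $\psi'\in\Omega_i\setminus\Psi_i$.
- *Readout.* $d\big(g,\operatorname{sign}\sum_\psi\omega(\psi)\psi\big)\le\varepsilon$, where $\operatorname{sign}0=1$.

An $\mathsf{FOM}$-definable query $f$ is in $\mathsf{oFOM}_w$ if, for each integer $k\ge1$, there is a definable dictionary from which every $f_n$ has an orbital derivation of cost $n^{wk}$ and error $n^{-k}$. Put $\mathsf{oFOM}=\bigcup_w\mathsf{oFOM}_w$.

A step of $\mathsf{sFOM}$ is charged for its new coordinates, whereas a step here is charged for its placements. Visibility is again a condition on a residual, because $\Pi_{H_{i-1}}g$ has the same correlation with all placements of one feature.

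## 6 Soundness, Completeness, and the Characterization

Soundness needs no assumption on the target. For $\mathsf{sFOM}$ it fails without the arity bound.

**Theorem 6.1** (Soundness, proved in Section B)**.** *If $g$ has an orbital derivation of cost $C$ and error $\varepsilon$, then $C$ queries of tolerance $1/(4C)$ reach error $\varepsilon$. Hence $\mathsf{oFOM}\subseteq\mathsf{QLearn}$.*

**Theorem 6.2** (Completeness, proved in Section B)**.** *An $\mathsf{FOM}$-definable query of polynomial spectral norm with $\lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$ is in $\mathsf{oFOM}$.*

**Theorem 6.3** (Characterization, restatement of Theorem 1.1, proved in Section B)**.** *For an $\mathsf{FOM}$-definable query $f$ of polynomial spectral norm, the following are equivalent:*

- *(a) $f\in\mathsf{oFOM}$;*
- *(b) $f\in\mathsf{QLearn}$;*
- *(c) $\lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$;*
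- *(d) $f\in\mathsf{Learn}^{\mathrm{GI}}$.*

*They imply that $f$ is learnable with polynomially many queries in time $2^{O(\log^3(n/\varepsilon))}$. They are equivalent to $f\in\mathsf{Learn}$ in each of three cases:*

1. *$f$ has logarithmic arity, in which case they are also equivalent to $f\in\mathsf{sFOM}$;*
2. *the arity and sparsity of $f_n$ are $2^{O((\log n)^{1/3})}$;*
3. *$\mathrm{GI}\in\mathsf P$.*

The isomorphism algorithm in the preprint of Hajiaghayi & JafariRaviz (2026) improves the exponents $3$ and $1/3$ to $2$ and $1/2$.

## AI use statement

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been machine-checked.

## Reproducibility statement

There are no experiments. Section A states the imported results, and Section B contains the proofs.

## A Background

**A.1 Arithmetic in the logic** (Barrington et al., 1990; Immerman, 1999). On numbers below a fixed power of $n$, $\mathsf{FOM}$ defines addition, multiplication, comparison and binary digits. It can quantify over such numbers and count those that satisfy a formula. A definable query has polynomial-size circuits, constructible in polynomial time.

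**A.2 Character sums** (Weil, 1948). If $p$ is an odd prime and $F$ is a product of $j\ge1$ distinct monic linear factors over $\mathbb F_p$, then the Legendre symbols satisfy $\big|\sum_{\alpha\in\mathbb F_p}\big(\tfrac{F(\alpha)}p\big)\big|\le(j-1)\sqrt p$.

**A.3 Granularity** (Gopalan et al., 2011). Every coefficient of a Boolean function of sparsity $P$ is an integer multiple of $2^{-\lceil\log P\rceil}$.

**A.4 Isomorphism.** With a GI oracle one can find, in polynomial time, an isomorphism between two isomorphic vertex-colored graphs, and generators of the automorphism group of such a graph (Mathon, 1979). On $N$ vertices, GI is decidable in deterministic time $2^{O(\log^3N)}$ (Babai, 2016; Helfgott et al., 2017).

**A.5 The earlier characterization** (Anonymous, 2027, Theorems 6.2 and B.7). Let $f$ be $\mathsf{FOM}$-definable, with logarithmic arity, nonzero coefficients of magnitude at least $1/\mathrm{poly}(n)$, and definable relevant sets. Then $f\in\mathsf{sFOM}$, $f\in\mathsf{Learn}$, and boundedness of the leap are equivalent. We use this only in case 1 of Theorem 6.3.

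## B Proofs

*Proof of Lemma 2.2.* Let $m$ be least with $2^m\ge4LR$, and let $p$ be the least prime above $(8nmLR)^2$. By Bertrand's postulate, $p\le2(8nmLR)^2$.

*A small-bias space.* For $\alpha\in\mathbb F_p$ and $i\in[nm]$, let $z_\alpha(i)=-1$ if $\alpha+i$ is a quadratic nonresidue modulo $p$, and $z_\alpha(i)=1$ otherwise. Let $J\subseteq[nm]$ be nonempty. The product $\prod_{i\in J}z_\alpha(i)$ equals the Legendre symbol of $\prod_{i\in J}(\alpha+i)$, except at $|J|$ values of $\alpha$, where they differ by one. By A.2,
$$\Big|\mathbb E_\alpha\prod_{i\in J}z_\alpha(i)\Big|\le\frac{2nm}{\sqrt p}\le\frac1{4LR}.\tag{1}$$
Cut $z_\alpha$ into $m$ inputs $y_{\alpha,1},\dots,y_{\alpha,m}\in\{-1,1\}^n$. The *bucket* of a set $S$ is $B_\alpha(S)=(\chi_S(y_{\alpha,l}))_{l\le m}$. For $S\ne S'$, Eq. (1) gives
$$\Pr_\alpha[B_\alpha(S)=B_\alpha(S')]=2^{-m}\sum_{I\subseteq[m]}\mathbb E_\alpha\prod_{l\in I}\chi_{S\triangle S'}(y_{\alpha,l})\le2^{-m}+\frac1{4LR}\le\frac1{2LR}.\tag{2}$$

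*The list.* Multiply inputs coordinatewise. For $b\in\{-1,1\}^m$ put
$$g_{\alpha,b}(x)=2^{-m}\sum_{I\subseteq[m]}\Big(\prod_{l\in I}b_l\Big)\,g\Big(x\prod_{l\in I}y_{\alpha,l}\Big)=\sum_{S:\,B_\alpha(S)=b}\widehat g(S)\chi_S(x).$$
The second equality holds because the first expression multiplies the term $\widehat g(S)\chi_S(x)$ by $\prod_l\frac12(1+b_l\chi_S(y_{\alpha,l}))$. Let $\mathbf 1$ be the all-ones input, and let $e_i$ differ from it only at $i$. List the sets
$$T_{\alpha,b}=\{i:g_{\alpha,b}(\mathbf 1)\,g_{\alpha,b}(e_i)<0\},$$
keeping the first occurrence of each.

Suppose $|\widehat g(S)|>1/R$. By Eq. (2), the other sets in the bucket of $S$ have total absolute coefficient at most $1/(2R)$ on average over $\alpha$, and hence for some $\alpha$. For that $\alpha$ and $b=B_\alpha(S)$, the function $g_{\alpha,b}$ has the sign of $\widehat g(S)\chi_S$ everywhere. So $T_{\alpha,b}=S$. Every unlisted set therefore has $|\widehat g(S)|\le1/R$.

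*The values.* For a listed $T$, put $u(T)=\mathbb E_\alpha[g(y_{\alpha,1})\chi_T(y_{\alpha,1})]$. Expanding $g$ and applying Eq. (1) gives $|u(T)-\widehat g(T)|\le L/(4LR)\le1/R$. All sums have $\mathrm{poly}(n,L,R)$ terms, which proves the time bound.

*Definability.* If $L$ and $R$ are fixed polynomials, then $m$, $p$, $\alpha$ and the binary codes of $b$ and $I$ lie below a fixed power of $n$. By A.1, primality and residuosity are definable, and hence so are $m$, $p$ and $z_\alpha(i)$. For $x=\mathbf 1$ or $x=e_i$, each bit of $x\prod_{l\in I}y_{\alpha,l}$ is the parity of a definable count. Substituting its formula for the input predicate in the sentence for $f$ defines the value of $g$ at that input. Then $2^mg_{\alpha,b}(x)$ is a difference of two definable counts, so membership in $T_{\alpha,b}$ is definable. Being a first occurrence is a first-order condition on that relation. Finally, $p\,u(T_{\alpha,b})$ is again a difference of two definable counts. □

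The next lemma collects what we need about averages over a subgroup.

**Lemma B.1** (Averaging)**.** *Let $H\le S_n$, let $\phi$ be a real function, and put $r=\phi-\Pi_H\phi$.*

1. *On an orbit $O$, every coefficient of $\Pi_H\phi$ equals the mean of $\widehat\phi$ over $O$. For $S,S'\in O$,*
$$|\widehat\phi(S)-\widehat\phi(S')|\le\sum_{T\in O}|\widehat r(T)|\le2\sum_{T\in O}|\widehat\phi(T)|.$$
2. *If $\phi$ is Boolean, then $\|r\|^2=2\,\mathbb E_h\,d(\phi,h\phi)\le1$.*
3. *If $\|\psi\|\le1$, then $\mathbb E_h\langle\psi,h\phi\rangle^2\le L(\phi)\max_O\frac1{|O|}\sum_{S\in O}|\widehat\phi(S)|$.*

*Proof.* The coefficient of $h\phi$ at $S$ is $\widehat\phi(h^{-1}S)$, and $h^{-1}S$ is uniform on the orbit of $S$. This and the triangle inequality give part 1.

The map $\Pi_H$ is an orthogonal projection. So for Boolean $\phi$,
$$1\ge\|r\|^2=1-\langle\phi,\Pi_H\phi\rangle=\mathbb E_h[1-\langle\phi,h\phi\rangle]=2\,\mathbb E_h\,d(\phi,h\phi).$$

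For part 3, Cauchy–Schwarz gives
$$\langle\psi,h\phi\rangle^2\le L(\phi)\sum_S|\widehat\phi(h^{-1}S)|\,\widehat\psi(S)^2.$$
Average over $h$ and use $\sum_S\widehat\psi(S)^2\le1$. □

The permutations that nearly preserve some coefficients need not form a group. We therefore replace the coefficients by integer labels that noisy answers determine exactly.

**Lemma B.2** (Rounding)**.** *Let $g$ be Boolean and $K$ a positive integer. Put $\delta=1/(4K)$ and $\theta=2^{-16}K^{-3}$, and let $\max_S|u(S)-\widehat g(S)|\le\theta$. From $u$ one obtains disjoint open intervals $I_j$ of length $\delta$, for $j\in\mathbb Z$, and labels $\kappa(S)\in\mathbb Z$, with $\kappa(S)=0$ when $u(S)=0$, such that:*

1. *every number within $2\theta$ of $\widehat g(S)$ lies in $I_{\kappa(S)}$;*
2. *$|\widehat g(S)-\delta\kappa(S)|<3\delta/4$ and $\delta|\kappa(S)|\le4|\widehat g(S)|$;*
3. *$M:=\sum_S|\kappa(S)|\le\min\{16K\,L(g),\,256K^2\}$.*

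*Proof.* Put $N=64/\delta^2=1024K^2$, so that $\theta=\delta/(16N)$. Consider the $N+1$ shifts $s_i=\delta/4+8i\theta$, for $0\le i\le N$. They lie in $[\delta/4,3\delta/4]$. Say that $S$ *spoils* $s_i$ if $u(S)$ is within $3\theta$ of the grid $s_i+\delta\mathbb Z$.

Distinct grids are at least $8\theta$ apart, so a set spoils at most one shift. A set that spoils a shift has $u(S)\ne0$ and $|\widehat g(S)|\ge\delta/4-4\theta\ge\delta/8$. By Parseval there are at most $N$ such sets. So some shift is unspoiled. Let $s$ be the first one, put $I_j=(s+(j-1)\delta,\ s+j\delta)$, and define $\kappa(S)$ by $u(S)\in I_{\kappa(S)}$. Note that $0\in I_0$.

Part 1 holds because $u(S)$ is more than $3\theta$ from both ends of its interval. Every point of $I_j$ is at distance less than $3\delta/4$ from $j\delta$, and so has magnitude at least $|j|\delta/4$. This gives part 2. Summing $|\kappa(S)|\le16K|\widehat g(S)|$ gives the first bound of part 3. Summing $|\kappa(S)|\le\kappa(S)^2\le256K^2\widehat g(S)^2$ gives the second. □

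**Algorithm 1** (Orbit search)**.** Compute the labels of Lemma B.2. Call a family $O$ of sets *dense* if $\sum_{S\in O}|\kappa(S)|\ge|O|$. Maintain a list of pairs $(Y_i,Y_i')$ of families of sets, initially empty, and write $Y=\bigcup_iY_i$. Repeat the following steps.

1. Let $H=\{h:hY_i=Y_i\text{ for all }i\}$. Find $\pi\in S_n$ with $\pi Y_i=Y_i'$ for all $i$.
2. If no dense orbit of $H$ is disjoint from $Y$, return $\pi g$. Otherwise choose such an orbit $O$.
3. For each $T\in\pi O$, query $\chi_T$ at tolerance $\theta$, and read the answer to within $\theta$.
4. For each nonzero label $j$ that occurs on $O$, append the pair
$$\big(\{S\in O:\kappa(S)=j\},\ \{T\in\pi O:\text{the value read for }T\text{ lies in }I_j\}\big).$$

*Proof of Theorem 4.3.* Let the target be $\sigma g$.

*The invariant.* We claim that $Y_i'=\sigma Y_i$ throughout. If this holds before a round, then $\pi$ exists and $\pi^{-1}\sigma\in H$. Hence $\pi O=\sigma O$. For $S\in O$, the value read for $\sigma S$ is within $2\theta$ of $\widehat g(S)$, so it lies in $I_{\kappa(S)}$. The new pairs therefore satisfy the claim.

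*The number of queries.* The group $H$ only shrinks. So an orbit chosen after $O$ is either contained in $O$ or disjoint from it. It cannot be contained in $O$: being dense, it has a member with nonzero label, and every such member of $O$ is by then in $Y$. The chosen orbits are thus pairwise disjoint. They are dense, so their sizes sum to at most $M$. This proves termination, and Lemma B.2(3) gives the query bound.

*The error.* Let $H$ be the final group and $O$ any of its orbits. Each $Y_i$ is $H$-invariant, so there are two cases.

If $O$ lies inside some $Y_i$, all coefficients of $g$ on $O$ lie in one interval of length $\delta$. Then $|\widehat{r_H}|<\delta$ on $O$.

Otherwise $O$ is disjoint from $Y$ and is not dense. Lemma B.2(2) gives
$$\frac1{|O|}\sum_{S\in O}|\widehat g(S)|<\delta+\frac{3\delta}4<2\delta.\tag{3}$$
By Lemma B.1(1), the mean of $|\widehat{r_H}|$ on $O$ is then below $4\delta=1/K$.

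The two cases give $\operatorname{price}(H)>K\ge\lambda_\varepsilon(g)$. So $H$ does not move $g$ by more than $\varepsilon$, and
$$d(\pi g,\sigma g)=d(g,\pi^{-1}\sigma g)\le\varepsilon.$$
We record one consequence for later. Lemma B.1(2) gives $\|r_H\|\le\sqrt{2\varepsilon}$, and Eq. (3) bounds the coefficients of $\Pi_Hg$ outside $Y$. So, at termination,
$$|\widehat g(S)|<2\delta+\sqrt{2\varepsilon}\qquad\text{for all }S\notin Y.\tag{4}$$

*The time.* Form the incidence graph between the coordinates and the sets of $Y$. Give the coordinates color $0$ and the sets of $Y_i$ color $i$. Do the same for the families $Y_i'$. Restricted to coordinates, the automorphisms of the first graph are the elements of $H$, and its isomorphisms to the second are the choices of $\pi$. So A.4 supplies $\pi$ and generators of $H$.

A dense orbit has at most $M$ members and contains a set with nonzero label. For step 2, start from each of the at most $M$ such sets outside $Y$ and close it under the generators, giving up after $M+1$ members. There are at most $M+1$ rounds, so the total time is polynomial. □

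*Proof of Theorem 4.4.* Put $\lambda=\lambda_\varepsilon(g)$ and $L=L_{\tau/2}(g)$. Choose a subgroup $H$ of price $\lambda$ and $h_0\in H$ with $d(g,h_0g)>\varepsilon$. Write $r=r_H$. The target will be $hg$, for $h$ uniform in $H$.

*One query.* Choose $\phi$ with $\|g-\phi\|\le\tau/2$ and $L(\phi)=L$, and put $r'=\phi-\Pi_H\phi$. Then $\|r-r'\|\le\tau/2$ and $L(r')\le2L$. Define $q$ by letting $\widehat q(S)$ be the point nearest to $\widehat{r'}(S)$ in the segment between $0$ and $\widehat r(S)$. At every set,
$$|\widehat q|\le|\widehat r|,\qquad|\widehat q|\le|\widehat{r'}|,\qquad|\widehat r-\widehat q|\le|\widehat r-\widehat{r'}|.$$
So $|\widehat q|$ has mean at most $1/\lambda$ on every orbit, $L(q)\le2L$, and $\|r-q\|\le\tau/2$. For any query function $\psi$, Lemma B.1(3) and Markov's inequality give
$$\Pr_h\big[|\langle\psi,hr\rangle|>\tau\big]\le\Pr_h\big[|\langle\psi,hq\rangle|>\tau/2\big]\le\frac{8L}{\lambda\tau^2}.\tag{5}$$

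*The adversary.* The oracle gives the default answer $\langle\psi,\Pi_Hg\rangle$ if that is within $\tau$ of the truth, and the true value otherwise. Since $hg-\Pi_Hg=hr$, Eq. (5) bounds the probability that it departs from the default on a fixed query.

Fix the learner's coins and run it on default answers, for at most $t$ queries. This run does not depend on $h$. The run against $hg$ coincides with it except with probability at most $8tL/(\lambda\tau^2)$.

*Identification.* Let $A$ be the set of $h\in H$ for which the default run outputs a hypothesis within $\varepsilon/2$ of $hg$. Since $d(hg,hh_0g)>\varepsilon$, the elements $h$ and $hh_0$ never both lie in $A$. Hence $|A|\le|H|/2$. Averaging over the coins gives
$$\frac23\le\frac12+\frac{8tL}{\lambda\tau^2},$$
which is the claim. □

*Proof of Corollary 4.5.* For part 1, sufficiency is Theorem 4.3. For necessity, run the learner at error $\varepsilon/2$. Then $t$, $1/\tau$ and $L_{\tau/2}(f_n)$ are all $\mathrm{poly}(n,1/\varepsilon)$. Either $\lambda_\varepsilon(f_n)=1$, or Theorem 4.4 bounds it by $48tL_{\tau/2}(f_n)/\tau^2$.

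For part 2, suppose $hg\ne g$. The difference $g-hg$ has at most $2P$ nonzero coefficients and takes a value $\pm2$. So
$$2\le L(g-hg)\le\sqrt{2P}\,\|g-hg\|=\sqrt{8P\,d(g,hg)}.$$
Thus $d(g,hg)\ge1/(2P)$, which gives $\lambda_\varepsilon=\lambda_0$ for $\varepsilon<1/(2P)$. The lower bound is Theorem 4.4 at $\varepsilon=2/(5P)$, with $L(g)\le\sqrt P$.

By A.3, the coefficients lie on a grid of spacing more than $1/(2P)$. Rounding the answer to a character query of tolerance $1/(5P)$ therefore gives the exact coefficient. Run Algorithm 1 on the rounded answers, with $\varepsilon=0$ and $K=\lceil\lambda_0\rceil$. □

*Proof of Proposition 4.6.* *The upper bound.* Let $H$ move $g$. Call a support set *settled* if $\widehat g$ is constant on its orbit. The union $U$ of the settled sets is $H$-invariant and has at most $a$ elements. Some support set is unsettled, since $r_H\ne0$. Let $S$ be the first one in an ordering that attains the leap. Then $|S\setminus U|\le\ell$.

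Every image of $S$ has the same number of elements outside $U$, so the orbit of $S$ has at most $2^an^\ell$ members. Coefficients are multiples of $2^{-a}$ and are not constant on this orbit. By Lemma B.1(1), $\operatorname{price}(H)\le4^an^\ell$.

*The lower bound.* We use the closure from Proposition B.6 of Anonymous (2027). Start from $U=\emptyset$. While some support set $S$ has $1\le|S\setminus U|<\ell$, add its elements to $U$. The final $U$ misses a relevant coordinate, since otherwise the leap would be below $\ell$.

Let $H$ consist of all permutations that fix $U$ pointwise. It moves $g$, because it can exchange that coordinate with an irrelevant one. An orbit that carries any residual contains a support set $S\not\subseteq U$. Then $s=|S\setminus U|$ satisfies $\ell\le s\le a\le(n-a)/2$, so the orbit has
$$\binom{n-|U|}s\ge\binom{n-a}\ell$$
members. The sum of $|\widehat{r_H}|$ over it is at most $2L(g)\le2^{a+1}$. □

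*Proof of Theorem 4.7.* If $\mathrm{GI}\in\mathsf{BPP}$, run Algorithm 1 with $u=\widehat g$ and $\varepsilon=0$, amplifying each isomorphism test.

For the converse, we decide whether two graphs $\Gamma_0,\Gamma_1$ are isomorphic. We may assume that they have the same number of edges and the same large number $m$ of vertices. By adding to each a vertex adjacent to all others, we may also assume that they are connected.

*The construction.* A *block* consists of $m$ copies of $\Gamma_0$, $m$ copies of $\Gamma_1$, and a hub adjacent to all their vertices. Let $b$ be its number of vertices plus edges. Let $k$ be the least positive integer with $2^k\ge kb$. Then $2^{k-1}<kb\le2^k$, so $2^k\le\mathrm{poly}(m)$.

Let $\Delta$ be the disjoint union of $k$ blocks, on vertex set $[n]$. Let $\mathcal E$ consist of its singletons and edges, so that $|\mathcal E|=kb$. Fix a map $E:\{-1,1\}^k\to\mathcal E\cup\{\emptyset\}$ that takes each value in $\mathcal E$ exactly once. Let $W_j$ be the set of the $m^2$ vertices in the copies of $\Gamma_0$ in block $j$, and put $W_I=\bigcup_{j\in I}W_j$. With $z(x)=(\chi_{W_j}(x))_{j\le k}$, define the Boolean function
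$$g(x)=\chi_{E(z(x))}(x)=2^{-k}\sum_{z\in\{-1,1\}^k}\ \sum_{I\subseteq[k]}\Big(\prod_{j\in I}z_j\Big)\chi_{W_I\triangle E(z)}(x).$$
Its spectrum can be written down in polynomial time. It has at most $4^k$ nonzero coefficients, all multiples of $2^{-k}$.

Write $g=v+q$, where $v$ collects the terms with $I=\emptyset$. Every set in the support of $q$ has at least $m^2-2>2$ elements, and $L(q)\le2^k$. The function $v$ has coefficient $2^{-k}$ on each member of $\mathcal E$, a constant term in $[0,1/2)$, and no other terms. So $v$ is fixed by $\operatorname{Aut}(\Delta)$, and $\|v\|^2\le1/4+2^{-k}<0.36$. All singletons are in the support of $g$, so its leap is one.

*Nonisomorphic graphs give small placement complexity.* Suppose $\Gamma_0\not\cong\Gamma_1$, and let $H$ move $g$. If $H$ does not preserve $\mathcal E$, then $\widehat g$ is nonconstant on an orbit of pairs, which has at most $n^2$ members.

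Otherwise $H\le\operatorname{Aut}(\Delta)$. It permutes the hubs, which are the vertices of largest degree. It therefore permutes the blocks and the copies, respecting isomorphism types, and so it permutes the sets $W_j$. The family of all sets $W_I\triangle S$, with $I\subseteq[k]$ and $S\in\mathcal E\cup\{\emptyset\}$, is thus $H$-invariant. It contains the support and has at most $2^{2k+1}$ members, and $\widehat g$ is nonconstant on some orbit inside it.

By Lemma B.1(1), the two cases give
$$\lambda_0(g)\le K:=2^k\max\{n^2,2^{2k+1}\}\le\mathrm{poly}(m).$$

*Isomorphic graphs hide $q$.* Suppose $\Gamma_0\cong\Gamma_1$, and let $H=\operatorname{Aut}(\Delta)$. This group permutes the $2m$ copies in a block arbitrarily. For $I\ne\emptyset$, the orbit of $W_I$ therefore has at least $\binom{2m}m\ge2^m$ members. For $S\in\mathcal E\cup\{\emptyset\}$, the sets $h(W_I\triangle S)$ and $hS$ determine $hW_I$, and $hS$ takes at most $2^{k+1}$ values. So every orbit that meets the support of $q$ has at least $2^{m-k-1}$ members. Lemma B.1(3) gives
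$$\mathbb E_{h\in H}\langle\psi,hq\rangle^2\le2^{3k+1-m}\qquad\text{whenever }\|\psi\|\le1.\tag{6}$$

*The test.* Let $T\ge5$ be the time bound of the universal learner on input $(g,K)$, and put $\tau=1/T$. Draw $\sigma$ uniformly from $S_n$ and run the learner, stopping it if it breaks its time or tolerance bound. Answer each query $\psi$ with a sampling estimate of $\langle\psi,\sigma v\rangle$, accurate to $\tau/2$.

Afterwards, for every function $\psi$ that the learner produced, including its hypothesis, estimate $\langle\psi,\sigma q\rangle$ to within $\tau/8$. Declare the graphs nonisomorphic if one of these estimates has magnitude at least $3\tau/8$. Polynomially many samples make all estimates accurate with probability at least $0.99$.

Suppose $\Gamma_0\not\cong\Gamma_1$. Compare the run with one that uses the same coins but replaces each illegal answer by the true correlation with $\sigma g$. That run succeeds with probability at least $2/3$. Assume that it succeeds and that all estimates are accurate. If some query has $|\langle\psi,\sigma q\rangle|\ge\tau/2$, the test declares nonisomorphism. If none does, all answers were legal and the two runs coincide. The hypothesis $\phi$ then satisfies
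$$\langle\phi,\sigma q\rangle\ge0.8-\|v\|>0.2\ge\tau,$$
and the test again declares nonisomorphism. So it does so with probability at least $0.65$.

Suppose $\Gamma_0\cong\Gamma_1$. Write $\sigma=\rho h$, with $\rho\in S_n$ and $h\in\operatorname{Aut}(\Delta)$ uniform and independent. Since $\sigma v=\rho v$, the learner's run is independent of $h$. With accurate estimates, a wrong declaration needs $|\langle\rho^{-1}\psi,hq\rangle|\ge\tau/4$ for one of at most $T+1$ functions $\psi$. By Eq. (6), this has probability at most $16T^2(T+1)2^{3k+1-m}=o(1)$. So the test declares nonisomorphism with probability at most $0.01+o(1)$. Hence $\mathrm{GI}\in\mathsf{BPP}$. □

*Proof of Theorem 6.1.* Let the target be $\sigma g$. Suppose the learner knows $\sigma\Psi_j$ for all $j<i$. It picks $\pi$ with $\pi\Psi_j=\sigma\Psi_j$ for those $j$. Then $\pi^{-1}\sigma\in H_{i-1}$, so it knows the set $\sigma\Omega_i=\pi\Omega_i$.

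It queries every member $\sigma\psi$ of this set and reads the answer to within $1/(8C)$. The value obtained is within $3/(8C)$ of $\langle g,\psi\rangle$. By visibility, this value is within $1/(2C)$ of one of the known numbers $\langle g,\psi'\rangle$, $\psi'\in\Psi_i$, exactly when $\psi\in\Psi_i$. This determines $\sigma\Psi_i$.

After at most $C$ queries, the images of all layers are known. Weights are constant on layers and vanish outside them. So the learner can output the readout relabeled by $\sigma$, which has error at most $\varepsilon$.

Now let $f\in\mathsf{oFOM}_w$ and $\varepsilon\in(0,1)$. Take the least $k\ge1$ with $n^{-k}\le\varepsilon$. Then $n^k\le n/\varepsilon$, so the derivation for this $k$ has cost at most $(n/\varepsilon)^w$. □

*Proof of Theorem 6.2.* Choose an integer $b\ge1$ such that $L(f_n)\le n^b$ and $\lambda_\varepsilon(f_n)\le(n/\varepsilon)^b$ for all $n\ge2$ and $\varepsilon\in(0,1)$. Fix $k\ge1$, and put
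$$g=f_n,\qquad\gamma=\frac1{10n^{k+b}},\qquad\varepsilon=\frac{\gamma^2}8,\qquad K=(n/\varepsilon)^b=\big(800\,n^{2k+2b+1}\big)^b.$$
Let $\delta$ and $\theta$ be as in Lemma B.2. Then $\delta\le\gamma/32$.

*The dictionary.* Lemma 2.2, with $L=n^b$ and $R=1/\theta$, gives a definable list and a definable $u$. Only listed sets can spoil a shift in Lemma B.2. So the first unspoiled shift and the labels $\kappa$ are definable, by A.1. The features are the characters of the listed sets. Put $\omega(\chi_S)=\kappa(S)$ if $\delta|\kappa(S)|\ge\gamma$, and $\omega(\chi_S)=0$ otherwise. This dictionary is definable.

*The layers.* Run Algorithm 1 on the target $g$, with this $u$ and this $K$, and let $\Psi_i=\{\chi_S:S\in Y_i\}$. These are disjoint subsets of the dictionary. Each has one label, and hence one weight. For $S\notin Y$, Eq. (4) and Lemma B.2(2) give
$$\delta|\kappa(S)|<3\delta+\gamma/2<\gamma.$$
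So every feature of nonzero weight lies in a layer.

*Placement and visibility.* Suppose $Y_i$ was cut from the orbit $O$. The group $H_{i-1}$ is contained in the group of that round, so $\Omega_i\subseteq\{\chi_S:S\in O\}$. There are at most $M$ layers and $|O|\le M$. Hence
$$\sum_i|\Omega_i|\le M^2\le2^{16}K^4.$$
A set in $Y_i$ and a set in $O\setminus Y_i$ have different labels. By Lemma B.2(1), their coefficients differ by more than $2\theta\ge2^{-16}K^{-4}$. So both conditions hold at cost $2^{16}K^4$. This is at most $n^{wk}$ for $w=16+4b(2b+13)$, which does not depend on $k$.

*Readout.* Let $v=\delta\sum_S\omega(\chi_S)\chi_S$. By Lemma B.2(2), every coefficient of $g-v$ has magnitude at most $\gamma+\delta\le2\gamma$, and $L(g-v)\le5L(g)$. Hence
$$\|g-v\|^2\le10\gamma n^b=n^{-k}.$$
Wherever $\operatorname{sign}v\ne g$, we have $|g-v|\ge1$. So the error is at most $n^{-k}$, and $f\in\mathsf{oFOM}_w$. □

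*Proof of Theorem 6.3.* Theorem 6.1 gives (a)⇒(b), Corollary 4.5(1) gives (b)⇒(c), and Theorem 6.2 gives (c)⇒(a). The implication (d)⇒(b) is immediate.

Assume (c), and take an integer $K=\mathrm{poly}(n,1/\varepsilon)$ that bounds $\lambda_\varepsilon(f_n)$. By A.1, the learner can build and evaluate a circuit for the known shape $f_n$. By Lemma 2.2, it computes in polynomial time the list that Theorem 4.3 needs. That theorem gives (d). Answering the isomorphism tests by A.4 gives the quasipolynomial bound. Since $\mathsf{Learn}\subseteq\mathsf{Learn}^{\mathrm{GI}}$, with equality if $\mathrm{GI}\in\mathsf P$, case 3 follows too.

*Case 2.* By Lemma B.2(2), sets with nonzero label are support sets. In step 1 of Algorithm 1, coordinates that lie in no set of $Y$ can be permuted and matched freely, so we delete them, and their counterparts, from the two graphs. At most $a+P$ vertices remain, where $a$ is the arity and $P$ the sparsity. By A.4, the isomorphism computations take time $2^{O(\log^3(a+P))}\le\mathrm{poly}(n)$.

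*Case 1.* Let $f_n$ have arity $a\le c\log n$. Its coefficients are multiples of $2^{-a}$, so the nonzero ones have magnitude at least $n^{-c}$. Apply Lemma 2.2 with $L=n^c$ and $R=3n^c$. A set is then in the support exactly when it is listed and $|u(S)|>n^{-c}/2$. So the relevant sets are definable. All hypotheses of A.5 hold, and $f\in\mathsf{sFOM}$ and $f\in\mathsf{Learn}$ are each equivalent to bounded leap.

The sparsity is at most $n^c$, so by Corollary 4.5(2), condition (c) is equivalent to $\lambda_0(f_n)\le\mathrm{poly}(n)$. A constant $f_n$ has leap $0$ and $\lambda_0=1$. For nonconstant $f_n$ of leap $\ell$ and all large $n$, we have $\binom{n-a}\ell\ge((n-a)/\ell)^\ell\ge n^{\ell/2}$. Proposition 4.6 then gives
$$\tfrac12\,n^{\ell/2-c}\le\lambda_0(f_n)\le n^{\ell+2c}.$$
So (c) is also equivalent to bounded leap. □
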